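# The price of correlation in linear regression with infinitely many parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction in a linear regression with infinitely many standardized regressors whose correlations are arbitrary and unknown. For bounded regressors, Gaussian errors and any ellipsoid of coefficients with square summable semi-axes, we find the exact asymptotics of the minimax risk. On the Sobolev ellipsoid of order $\alpha>1/2$ this risk is the Pinsker bound times an explicit factor, which exceeds one and tends to infinity as $\alpha\downarrow1/2$. On the same ellipsoid, a uniform bound $\eta_n$ on the pairwise correlations preserves the Pinsker constant if and only if $\eta_n=o(n^{-1/(4\alpha+2)})$. We also show that the symmetrically whitened Pinsker predictor, which Goldenshluger and Tsybakov conjectured to be asymptotically minimax for correlated regressors, can be inconsistent.

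## 1. Introduction

Let a response $y$ depend on centred, unit variance regressors $z=(z_1,z_2,\dots)$ through
$$y=\xi+\epsilon,\qquad \xi=\sum_{k=1}^\infty\theta_kz_k,\tag{1}$$
where the error $\epsilon$ has mean zero and variance $\sigma^2>0$. The law $P$ of $z$ is called the design. The unknown coefficients lie in the ellipsoid
$$\Theta=\Big\{\theta:\sum_kc_k^2\theta_k^2\le L^2\Big\},\qquad 0<c_1\le c_2\le\cdots,\qquad S=\sum_kc_k^{-2}<\infty.\tag{2}$$
The Sobolev case is $c_k=k^\alpha$, $\alpha>1/2$.

Let $(y(t),z(t))$, $t=1,\dots,n+1$, be independent copies of $(y,z)$. A predictor $\hat y$ of $y(n+1)$ is any measurable function of the first $n$ pairs and of $z(n+1)$. Its maximal risk, and the minimax risk over a class $\mathcal P$ of designs, are
$$\mathcal R[\hat y;P]=\sup_{\theta\in\Theta}E[\hat y-y(n+1)]^2-\sigma^2,\qquad \mathcal R_n^*[\mathcal P]=\inf_{\hat y}\sup_{P\in\mathcal P}\mathcal R[\hat y;P].\tag{3}$$
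We write $\mathcal R_n^*[P]$ when the class consists of one design, which is then known to the statistician.

Goldenshluger and Tsybakov [9] proved that for uncorrelated regressors and Gaussian errors, under moment and growth conditions, the minimax risk is equivalent to the bound $r_n$ of Pinsker [14]. An adaptive version appears in [8]. Correlated regressors are discussed in [9, Section 3.1]. Known correlations are removed there by Gram–Schmidt orthonormalization, which costs more than half a unit of smoothness. For unknown correlations a predictor based on sample whitening is proposed and conjectured to be asymptotically minimax.

We determine how far the result of [9] extends in this direction. For bounded regressors and Gaussian errors, the minimax risk over all correlation structures is asymptotically given by Pinsker's formula with the squared filter replaced by its least concave majorant. In the Sobolev case the rate is unchanged and the constant is multiplied by
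$$\Psi(\alpha)=\left(\frac{4\alpha+1}{2^{1/\alpha}(4\alpha-2)}\right)^{2\alpha/(2\alpha+1)}>1.\tag{4}$$
The lower bound holds for $\pm1$-valued regressors with a known law, while the optimal predictor does not use the correlations. In the Sobolev case we also find the size of pairwise correlations at which the Pinsker constant is lost. A fixed design can incur the factor (4) along a subsequence of sample sizes, but never on logarithmic average. Finally, we give a counterexample to the conjecture.

Two lines of earlier work are close to ours. The first gives exact constants when the design, or its limiting spectrum, is specified. Besides [8,9], see Speckman [15], Meister [11] and Lu et al. [10]. The second allows general covariances. Caponnetto and De Vito [5] obtain optimal rates, Pathak, Wainwright and Xiao [13] characterize the minimax risk for a given design up to a constant factor, and Ayme and Loureiro [1] bound the average risk of linear rules. For bounded regressors, the ridge bound of Mourtada and Rosasco [12] and Jensen's inequality already give the order of our upper bound. To our knowledge, the exact constant over all correlations and the threshold for weak correlations are new.

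Several tools are borrowed. Applying the minimax filter to the spectrum of the observed design goes back to [15]. Adding the new point to the Gram matrix and using exchangeability is an idea of Forster and Warmuth [6]; see also [12]. The van Trees method for ellipsoids is that of Belitser and Levit [2], also used in [9]. Our least favourable design has orthogonal leading regressors followed by an approximate tight frame. The same shape was found by Viswanath and Anantharam [16] for capacity-achieving signatures in a channel of given dimension.

## 2. Main results

The quantities $\{c_k\}$, $L$ and $\sigma$ are fixed, and (2) is assumed unless stated otherwise.

**Assumption 1.** For all $k$, $Ez_k=0$, $Ez_k^2=1$ and $(E|z_k|^q)^{1/q}\le\kappa$. Here $\kappa\ge1$ and $2<q\le\infty$; for $q=\infty$ the last condition means $|z_k|\le\kappa$.

**Assumption 2.** The error $\epsilon$ is independent of $z$, with $E\epsilon=0$ and $E\epsilon^2=\sigma^2$.

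From now on $\mathcal P$ is the class of all designs satisfying Assumption 1. A *sign design* is one in which all $z_k$ are centred and $\pm1$-valued. Sign designs belong to $\mathcal P$ for every $q$ and $\kappa$.

Put $w=(z_k/c_k)_{k\ge1}$, a random element of $\ell_2$ with $E\|w\|^2=S$. Its covariance operator $T_P$ has diagonal $(c_k^{-2})$, whatever the correlations. Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues. For $u\ge0$ define, with $h(0)=0$,
$$h(u)=(1-u^{-1/2})_+,\qquad f=h^2,\qquad g(u)=\begin{cases}u/16,&u\le4,\\ f(u),&u\ge4.\end{cases}\tag{5}$$
The function $g$ is the least concave majorant of $f$. With $\sigma_n^2=\sigma^2/n$, let
$$r_n(P)=\min_{\nu>0}\{L^2\nu^2+\sigma_n^2F_P(\nu)\},\qquad F_P(\nu)=\sum_jf(\mu_j/\nu^2),\tag{6}$$
$$\bar r_n=\min_{\nu>0}\{L^2\nu^2+\sigma_n^2\bar F(\nu)\},\qquad \bar F(\nu)=\sum_kg\big((\nu c_k)^{-2}\big).\tag{7}$$
For uncorrelated regressors, (6) is the Pinsker bound $r_n$ of [9].

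We now describe the predictor. Set $N=n+1$ and
$$\omega_n=n^{2/q-1}/\bar r_n,\qquad \delta=\min(1/2,\ \omega_n^{2/3}),\qquad \tau=\kappa^2Sn^{2/q}.\tag{8}$$
Let $\tilde w(t)=w(t)\mathbf 1\{\|w(t)\|^2\le\tau\}$, and let $G$ be the $N\times N$ matrix with entries $N^{-1}\langle\tilde w(s),\tilde w(t)\rangle$. Let $\hat\nu$ minimize the strictly convex function $L^2\nu^2+\sigma_n^2\operatorname{tr}f(G/\nu^2)$ over $\nu\ge\sqrt{\tau/(\delta N)}$. Define
$$H=h(G/\hat\nu^2),\qquad \hat y_*=\frac1{1-H_{NN}}\sum_{t=1}^nH_{Nt}\,y(t).\tag{9}$$
This predictor depends on $\Theta,\sigma,q,\kappa$, but not on $P$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let*
$$n^{1-2/q}\,\bar r_n\to\infty,\tag{10}$$
*which is automatic if $q=\infty$. Then, uniformly in $P\in\mathcal P$,*
$$\mathcal R[\hat y_*;P]\le r_n(P)+o(\bar r_n)\le\bar r_n(1+o(1)).$$

In the Sobolev case, comparison of monotone sums with integrals gives
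$$\Big|\sum_kf\big((\nu k^\alpha)^{-2}\big)-I\nu^{-1/\alpha}\Big|\le1,\qquad |\bar F(\nu)-\bar I\nu^{-1/\alpha}|\le1,\tag{11}$$
where
$$I=\int_0^1(1-t^\alpha)^2dt=\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)},$$
$$\bar I=\int_0^{2^{-1/\alpha}}(1-t^\alpha)^2dt+\int_{2^{-1/\alpha}}^\infty\frac{dt}{16t^{2\alpha}}=\frac{2^{-1/\alpha}\alpha^2(4\alpha+1)}{(\alpha+1)(4\alpha^2-1)}.$$
Minimizing over $\nu$, we get
$$r_n\sim(2\alpha+1)L^{\frac2{2\alpha+1}}\Big(\frac{\sigma^2I}{2\alpha n}\Big)^{\frac{2\alpha}{2\alpha+1}},\qquad \frac{\bar r_n}{r_n}\to\Big(\frac{\bar I}{I}\Big)^{\frac{2\alpha}{2\alpha+1}}=\Psi(\alpha).\tag{12}$$
We have $\Psi(\alpha)>1$ because $g>f$ on $(0,4)$. Condition (10) becomes $q>4\alpha+2$.

For the lower bound we specify the errors.

**Assumption 3.** The error $\epsilon$ is $\mathcal N(0,\sigma^2)$ and independent of $z$.

**Theorem 2.** *Let Assumption 3 hold.*

*(i) For every design with centred unit variance regressors, every $n$ and every $0<\zeta\le1/8$,*
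$$\mathcal R_n^*[P]\ge(1-6\zeta)\,r_n(P)-\zeta^{-3}\sigma_n^2.\tag{13}$$

*(ii) There are sign designs $P_n$ such that $\mathcal R_n^*[P_n]\ge\bar r_n(1+o(1))$.*

Thus, under Assumptions 1 and 3 and condition (10),
$$\mathcal R_n^*[\mathcal P]=\bar r_n(1+o(1)),$$
and $\hat y_*$ is asymptotically minimax. Taking $\zeta=(n\bar r_n)^{-1/4}\to0$ in (13), we also obtain, for any non-empty subclasses $\mathcal P_n\subset\mathcal P$,
$$\mathcal R_n^*[\mathcal P_n]=\sup_{P\in\mathcal P_n}r_n(P)+o(\bar r_n).\tag{14}$$

The form of $g$ has a simple explanation. An eigenvalue $u\nu^2$ contributes $f(u)$ to the variance term, and $f(u)/u$ is largest at $u=4$. Correlation can merge small eigenvalues but cannot split large ones. The least favourable design therefore merges the small ones into directions whose Pinsker weight is $h(4)=1/2$.

**Remarks.** The following facts are verified, under Assumption 3, at the end of Section 5.2.

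(a) The designs $P_n$ can be chosen with linearly independent regressors, as required in [9].

(b) If $S=\infty$, then $\mathcal R_n^*[\mathcal P]=\infty$ for every $n$. Hence the restriction $\alpha>1/2$ is necessary.

(c) If $q<\infty$ and $\kappa>1$, then $\liminf n^{1-2/q}\mathcal R_n^*[\mathcal P]>0$. Hence for $q<4\alpha+2$ even the Sobolev rate is lost.

## 3. Restricted correlations and whitening

In this section $c_k=k^\alpha$ with $\alpha>1/2$, and Assumptions 1 and 3 hold with $4\alpha+2<q\le\infty$.

### 3.1. Weakly correlated regressors

Let $\mathcal P(\eta)$ consist of the designs in $\mathcal P$ with $|Ez_jz_k|\le\eta$ for all $j\ne k$. The next result says exactly how far such a bound can replace uncorrelatedness.

**Theorem 3.** *(i) $\mathcal R_n^*[\mathcal P(\eta_n)]/r_n\to1$ if and only if $\eta_nn^{1/(4\alpha+2)}\to0$.*

*(ii) If $\eta_nn^{1/(4\alpha+2)}\to\infty$, then $\mathcal R_n^*[\mathcal P(\eta_n)]/r_n\to\Psi(\alpha)$.*

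### 3.2. A fixed design

The designs of Theorem 2 depend on $n$. A single design can be least favourable along a subsequence, but not along the whole sequence.

**Theorem 4.** *(i) There is a sign design $P$ with $\limsup_n\mathcal R_n^*[P]/r_n=\Psi(\alpha)$.*

*(ii) For every fixed $P\in\mathcal P$, with $\hat y_*$ computed at sample size $n$,*
$$\limsup_{K\to\infty}\frac1{\ln K}\sum_{n=1}^K\frac1n\,\frac{\mathcal R[\hat y_*;P]}{r_n}\le1.$$
*In particular, $\liminf_n\mathcal R_n^*[P]/r_n\le1$.*

### 3.3. The whitened predictor

Fix $s>0$ and a positive sequence $v_n\to0$. Put $d=\lfloor v_n^{-1/s}\rfloor$ and $\Lambda=\operatorname{diag}(1-v_nk^s)_{k\le d}$, and assume $d=o(\sqrt n)$. This covers the weights of [9] for every Sobolev ellipsoid of order $s>1/2$.

Let $\phi=(z_1,\dots,z_d)'$, $\hat\Gamma=n^{-1}\sum_{t\le n}\phi(t)\phi(t)'$ and $\hat\Sigma=\hat\Gamma+n^{-1}I_d$. Let $W$ be a $d\times d$ matrix computed from $\phi(1),\dots,\phi(n)$ with $W\hat\Sigma W'=I_d$, and define
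$$\hat y_W=\phi(n+1)'\,W'\Lambda W\,\frac1n\sum_{t=1}^n\phi(t)y(t).\tag{15}$$
The predictor conjectured in [9] to be asymptotically minimax has $W=\hat\Sigma^{-1/2}$, which we read as the symmetric root.

Given a partition of the indices, define a sign design with independent blocks as follows. With probability $1/2$ all regressors of a block equal one random sign, and otherwise they are independent signs. Correlations within a block are then $1/2$. Let $P_{\rm e}$ correspond to a single block, and $P_{\rm d}$ to the blocks $\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$.

**Theorem 5.** *(i) Under $P_{\rm e}$, with $W=\hat\Sigma^{-1/2}$ and $\theta=(L,0,0,\dots)$,*
$$\liminf_n\big\{E[\hat y_W-y(n+1)]^2-\sigma^2\big\}\ge\frac{L^2}{4s+2}.$$

*(ii) For every choice of $W$, $\ \liminf_n n^{(2\alpha-1)/(2\alpha)}\,\mathcal R[\hat y_W;P_{\rm d}]>0$.*

Part (i) disproves the conjecture, since $\mathcal R_n^*[P_{\rm e}]\to0$ by Theorem 1. It also does so if the ellipsoid is imposed on the Gram–Schmidt coefficients. Those coefficients are again $(L,0,\dots)$. The orthonormalized regressors $\sqrt{2k/(k+1)}\,(z_k-k^{-1}\sum_{j<k}z_j)$ are uniformly bounded, so the minimax risk tends to zero by [9, Theorem 1].

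Part (ii) shows that on $\Theta$ no other whitening, triangular or not, attains the rate (12). We make no claim about triangular whitening combined with an ellipsoid on the Gram–Schmidt coefficients.

## 4. Numerical results

Table 1 evaluates the closed forms above. The last row is the asymptotic factor by which the sample size must grow to compensate for least favourable correlations.

**Table 1.** The price of correlation on Sobolev ellipsoids

| $\alpha$ | 0.55 | 0.6 | 0.75 | 1 | 2 |
|---|---|---|---|---|---|
| Risk ratio $\Psi(\alpha)$ | 2.21 | 1.71 | 1.32 | 1.16 | 1.05 |
| Sample size ratio $\bar I/I$ | 4.54 | 2.68 | 1.59 | 1.25 | 1.06 |

Both ratios tend to one as $\alpha\to\infty$ and diverge as $\alpha\downarrow1/2$.

## 5. Proofs

Write $\vartheta=(c_k\theta_k)$, so that $\xi=\langle\vartheta,w\rangle$ and $\Theta=\{\|\vartheta\|\le L\}$. The excess prediction error in (3) equals $E[\hat y-\xi(n+1)]^2$. The letter $C$ denotes positive constants that depend only on the fixed parameters of the problem.

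### 5.1. Proof of Theorem 1

**1.** The function $f$ is non-decreasing, continuously differentiable and bounded by $\min(1,u/16)$. For $u>1$ we have $f''(u)=u^{-3}(2-\frac32\sqrt u)$, which is at most $1/2$ and is negative for $u\ge4$. Also $f(4)=1/4$ and $f'(4)=1/16$. Hence $g$ is concave and continuously differentiable, and $f\le g\le u/16$. Moreover,
$$f(u)\le f(b)+f'(b)(u-b)+\tfrac14\mathbf 1\{b<4\}(u-b)^2,\qquad u,b\ge0.\tag{16}$$
For $b<4$ this is Taylor's formula. For $b\ge4$ the right side is a tangent to $g$.

The bound $g\le u/16$ gives $\bar r_n\le L\sigma_n\sqrt S/2$. Separating the cases $\nu\le1/(2c_k)$ and $\nu>1/(2c_k)$ in (7) gives $n\bar r_n\ge\min\{\sigma^2k/4,\ nL^2/(4c_k^2)\}$ for every $k$. Therefore
$$\bar r_n\to0,\qquad n\bar r_n\to\infty.\tag{17}$$
In particular, (10) holds if $q=\infty$.

We use the following form of the trace inequalities of Peierls and Klein.

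**Lemma 1.** *Let $A$ be a random non-negative trace class operator with uniformly bounded norm. Let $(e_j)$ be a non-random orthonormal basis, and $b_j=E\langle e_j,Ae_j\rangle$. For every continuous concave $\varphi\ge0$ with $\varphi(0)=0$,*
$$E\operatorname{tr}\varphi(A)\le\sum_j\varphi(b_j).\tag{18}$$
*Furthermore,*
$$E\operatorname{tr}f(A)\le\sum_jf(b_j)+\frac14\sum_{j:\,b_j<4}\big(E\|Ae_j\|^2-b_j^2\big).\tag{19}$$

*Proof.* Let $U_j$ have the law $B\mapsto E\langle e_j,\mathbf 1_B(A)e_j\rangle$. Then $EU_j=b_j$, $EU_j^2=E\|Ae_j\|^2$ and $E\operatorname{tr}\varphi(A)=\sum_jE\varphi(U_j)$, and likewise for $f$. Apply Jensen's inequality, respectively (16), to each term. ∎

In the coordinate basis, (18) gives
$$F_P(\nu)\le\operatorname{tr}g(T_P/\nu^2)\le\bar F(\nu).\tag{20}$$
Thus $r_n(P)\le\bar r_n$, which is the second inequality of the theorem.

**2.** Since $h(u)\le u$, we have $0\le H_{NN}\le\tau/(N\hat\nu^2)\le\delta$. Put $\tilde\xi_t=\langle\vartheta,\tilde w(t)\rangle$. If $\tilde w(t)=0$, then row and column $t$ of $G$ vanish, and so do those of $H$. Consequently $H_{Nt}y(t)=H_{Nt}(\tilde\xi_t+\epsilon(t))$ for all $t$, and
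$$(1-H_{NN})(\hat y_*-\tilde\xi_N)=[(H-I_N)\tilde\xi]_N+\sum_{t\le n}H_{Nt}\epsilon(t).$$

The number $\hat\nu$ is a symmetric function of the $N$ regressor sequences. By exchangeability and Assumption 2, the mean square of the right side is at most
$$N^{-1}E\|(H-I_N)\tilde\xi\|^2+\sigma^2N^{-1}E\operatorname{tr}H^2.$$
We can write $\tilde\xi=\sqrt N\,V\vartheta$ with $VV^*=G$. As $u(1-h(u))^2\le1$,
$$N^{-1}\|(H-I_N)\tilde\xi\|^2\le L^2\|(I_N-H)G(I_N-H)\|\le L^2\hat\nu^2.$$

On the event $\|w(N)\|^2>\tau$ we have $\hat y_*=\tilde\xi_N=0$, and on its complement $\tilde\xi_N=\xi(N)$. Truncation therefore adds at most $L^2E\|w\|^2\mathbf 1\{\|w\|^2>\tau\}$ to the risk. This vanishes if $q=\infty$. Otherwise Minkowski's inequality gives $E\|w\|^q\le(\kappa^2S)^{q/2}$, so the addition is at most $L^2(\kappa^2S)^{q/2}\tau^{1-q/2}=L^2\tau/n$.

By the definition of $\hat\nu$, for every non-random $\nu$ with $\nu^2\ge\tau/(\delta N)$,
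$$\mathcal R[\hat y_*;P]\le(1-\delta)^{-2}\big\{L^2\nu^2+\sigma_n^2E\operatorname{tr}f(G/\nu^2)\big\}+L^2\tau/n.\tag{21}$$

**3.** The matrix $G$ has the same non-zero eigenvalues as $\hat T=N^{-1}\sum_{t\le N}\tilde w(t)\otimes\tilde w(t)$. Let $(e_j)$ be an eigenbasis of $E\hat T$, with eigenvalues $\tilde\mu_j$. By independence,
$$E\|\hat Te_j\|^2-\tilde\mu_j^2\le N^{-1}E\|\tilde w\|^2\langle\tilde w,e_j\rangle^2\le\tau\tilde\mu_j/N\le\delta\nu^2\tilde\mu_j.$$
Apply (19) to $A=\hat T/\nu^2$, so that $b_j=\tilde\mu_j/\nu^2$. The last term of (19) is at most $\frac\delta4\sum_{b_j<4}b_j\le4\delta\sum_jg(b_j)$. Since $E\hat T\le T_P$ and $f,g$ are non-decreasing, (20) yields
$$E\operatorname{tr}f(G/\nu^2)\le F_P(\nu)+4\delta\bar F(\nu).\tag{22}$$

**4.** Let $\nu_P$ and $\bar\nu$ be minimizers in (6) and (7), and take
$$\nu^2=\nu_P^2+\sqrt\delta\,\bar\nu^2+\tau/(\delta N).$$
Then $F_P(\nu)\le F_P(\nu_P)$. Concavity of $g$ gives $\bar F(\nu)\le\delta^{-1/2}\bar F(\bar\nu)$. By (21) and (22),
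$$\mathcal R[\hat y_*;P]\le(1-\delta)^{-2}\Big\{r_n(P)+4\sqrt\delta\,\bar r_n+\frac{L^2\tau}{\delta n}\Big\}+\frac{L^2\tau}n.$$
Here $\tau/n=\kappa^2S\omega_n\bar r_n$, and $\omega_n\to0$ by (10). The right side is therefore $r_n(P)+O(\omega_n^{1/3}\bar r_n)$, uniformly in $P$. ∎

### 5.2. Proof of Theorem 2

**1.** We first prove (i). Let $\nu$ be the minimizer in (6). For the finitely many $j$ with $\mu_j>\nu^2$ put
$$\lambda_j=1-\nu/\sqrt{\mu_j},\qquad t_j=\sigma_n^2\lambda_j/(\nu\sqrt{\mu_j}).$$
The first order condition in (6) is $\sum t_j=L^2$. It implies $L^2\nu^2=\sigma_n^2\sum\lambda_j(1-\lambda_j)$, and so
$$r_n(P)=\sigma_n^2\sum_j\lambda_j,\qquad \sigma_n^2\lambda_j=\big(\sigma_n^{-2}+(\mu_jt_j)^{-1}\big)^{-1}.\tag{23}$$
Keep only the set $\mathcal J$ of those $j$ with $t_j\le\zeta^3L^2$. At most $\zeta^{-3}$ indices are discarded, so $\sigma_n^2\sum_{\mathcal J}\lambda_j\ge r_n(P)-\zeta^{-3}\sigma_n^2$.

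Let $e_j$ be orthonormal eigenvectors of $T_P$. The variables $x_j=\mu_j^{-1/2}\langle e_j,w\rangle$ are orthonormal. If $Q(b)=\sum_{\mathcal J}b_j^2/\mu_j\le L^2$, then $\xi=\sum_{\mathcal J}b_jx_j$ corresponds to a point of $\Theta$.

For a predictor of finite risk, let $\hat b_j$ be the integral of $\hat y\,x_j(n+1)$ over $z(n+1)$. This is a function of the first $n$ observations. Bessel's inequality gives
$$E[\hat y-\xi(n+1)]^2\ge\sum_{\mathcal J}E(\hat b_j-b_j)^2.$$
The Fisher information for $b_j$ is $\sigma_n^{-2}$. For a prior density $\psi^2$, with $\psi$ continuously differentiable and compactly supported, the van Trees inequality [7] states that the Bayes risk satisfies
$$E(\hat b_j-b_j)^2\ge\Big(\sigma_n^{-2}+4\int(\partial_j\psi)^2\Big)^{-1}.\tag{24}$$

Let $\pi$ be the density of independent $b_j\sim\mathcal N(0,s_j^2)$, where $s_j^2=(1-2\zeta)\mu_jt_j$. Under $\pi$ we have $EQ\le(1-2\zeta)L^2$ and $\operatorname{Var}Q\le2\zeta^3L^4$. Hence $Q\le(1-\zeta)L^2$ with probability at least $1-2\zeta$.

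Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,(1-\zeta)L^2]$ and zero on $[L^2,\infty)$, with $|\chi'|\le2/(\zeta L^2)$. Put $\psi=Z^{-1}\pi^{1/2}\chi(Q)$, where the normalizing constant satisfies $Z^2\ge1-2\zeta$. This prior is supported in $\{Q\le L^2\}$, and
$$2|\partial_j\psi|\le\frac{\pi^{1/2}|b_j|}{Zs_j^2}\Big(1+\frac{8s_j^2}{\zeta L^2\mu_j}\Big)\le\frac{\pi^{1/2}|b_j|}{Zs_j^2}(1+\zeta).$$
Therefore
$$4\int(\partial_j\psi)^2\le\frac{(1+\zeta)^2}{(1-2\zeta)^2\mu_jt_j}\le\frac1{(1-6\zeta)\mu_jt_j}.$$
By (23), the right side of (24) is at least $(1-6\zeta)\sigma_n^2\lambda_j$. Summation over $\mathcal J$ proves (13).

**2.** For (ii), by (13) and (17) it suffices to find sign designs with $r_n(P_n)\ge\bar r_n(1+o(1))$. Let $\bar\nu$ be a minimizer in (7). Call $u_k=(2\bar\nu c_k)^{-2}$ the *load* of index $k$, and put
$$m=\#\{k:u_k\ge1\},\qquad p=\sum_{k>m}u_k.$$

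**Lemma 2.** *Let $0<\gamma\le1$, $B\ge0$ and $0\le l\le m$. Suppose that the eigenvalues of $T_P$, counted with multiplicity, include $c_k^{-2}$ for $l<k\le m$ and at least $\gamma p-B$ further eigenvalues not smaller than $4\bar\nu^2$. Then*
$$r_n(P)\ge\gamma\bar r_n-(B+l)\sigma_n^2.$$

*Proof.* Consider
$$\Phi(\nu)=L^2\nu^2+\sigma_n^2\Big\{\sum_{k\le m}f\big((\nu c_k)^{-2}\big)+p\,f(4\bar\nu^2/\nu^2)\Big\}.$$
This function is convex, because $f(a/\nu^2)=(1-\nu/\sqrt a)_+^2$.

At $\bar\nu$ it has the same value and derivative as the criterion in (7). For $k\le m$ this holds because $f=g$ and $f'=g'$ on $[4,\infty)$. For the remaining terms put $x=\bar\nu^2/\nu^2$. At $x=1$, both $pf(4x)$ and $\sum_{k>m}g(4u_kx)$ have value $p/4$ and derivative $p/4$.

Thus $\Phi'(\bar\nu)=0$ and $\min\Phi=\bar r_n$. Since $f$ is non-decreasing and $0\le f\le1$, the criterion in (6) is everywhere at least $\gamma\Phi(\nu)-(B+l)\sigma_n^2$. ∎

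**3.** We next construct sign vectors with prescribed spectra. We use the following result of Cameron and Seidel [4]; see also [3]. If $M\ge4$ is a power of 4, then $\mathbb R^M$ has $M/2+1$ mutually unbiased orthonormal bases. Equivalently, there are orthogonal matrices $O_1,\dots,O_{M/2}$ such that all entries of $O_a$, and of $O_aO_b'$ for $a\ne b$, equal $\pm M^{-1/2}$. The case $M>1$ below is needed only for Theorem 3.

**Lemma 3.** *Let $X$ be a centred random vector in $\{\pm1\}^K$ with covariance $\Sigma_0$. Let $M=1$, or let $M\ge2K$ be a power of 4. Then there is a centred random vector in $\{\pm1\}^{KM}$ whose covariance is orthogonally equivalent to $\Sigma_0\otimes I_M$. Its correlations are at most $M^{-1/2}\max_{a\ne b}|(\Sigma_0)_{ab}|$ in modulus.*

*Proof.* For $M=1$ take $X$. Otherwise let $e$ be a uniformly chosen coordinate vector of $\mathbb R^M$, independent of $X$, and take $(\sqrt M\,X_aO_ae)_{a\le K}$. Block $(a,b)$ of its covariance is $(\Sigma_0)_{ab}O_aO_b'$, which gives both claims. ∎

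Let $J\ge2$ be even and $\gamma=1-1/J$. A vector drawn uniformly from the elements of $\{\pm1\}^J$ with zero sum has covariance $\gamma^{-1}(I_J-J^{-1}\mathbf 1\mathbf 1')$. Take the tensor product of $r$ independent copies and apply Lemma 3. We obtain a centred sign vector of length $J^rM$ whose covariance has the eigenvalue $\gamma^{-r}$ with multiplicity $\gamma^rJ^rM$. Its correlations are at most $M^{-1/2}$ in modulus. Call it an *$r$-block*.

If a finite group of regressors has covariance $\Sigma$ and $D=\operatorname{diag}(c_k^{-2})$ on that group, then the corresponding block of $T_P$ is $D^{1/2}\Sigma D^{1/2}$. It has the same eigenvalues as
$$\Sigma^{1/2}D\Sigma^{1/2}\ge(\min c_k^{-2})\,\Sigma.\tag{25}$$

**4.** Let $R$ be the least integer with $\gamma^R\le1/J$, and let $M$ be admissible in Lemma 3 for $K=J^R$. We form mutually independent groups of regressors of two kinds.

*Medium loads.* For $r=1,\dots,R$, divide the finite set $\{k:\gamma^r\le u_k<\gamma^{r-1}\}$ into groups of size $J^rM$, leaving fewer than $J^rM$ indices over. Place an $r$-block on each group. By (25), the group supplies $\gamma^rJ^rM$ eigenvalues of size at least $4\bar\nu^2$. This number is at least $\gamma$ times the total load of the group.

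*Small loads.* Run through the indices with $u_k<\gamma^R$ in order, closing a group as soon as its load reaches 1. There are finitely many closed groups, each of load less than $1+1/J$, and the load left over is at most 1. Let all regressors of a group equal one random sign. The group supplies the eigenvalue $\sum c_k^{-2}\ge4\bar\nu^2$. Since $1\ge\gamma(1+1/J)$, the count is again at least $\gamma$ times the load.

All other regressors, including the first $m$, are independent signs. Lemma 2 applies with $l=0$ and
$$B=1+M\sum_{r=1}^RJ^r.\tag{26}$$
Take $M=1$, so that $B$ depends only on $J$. By (17), we can let $J=J_n\to\infty$ so slowly that $B=o(n\bar r_n)$. Then $r_n(P_n)\ge\bar r_n(1+o(1))$, and (ii) is proved. ∎

**5.** We finally verify the remarks of Section 2.

(a) Mix $P_n$ with the law of independent signs, giving the latter weight $1/n$. The regressors become linearly independent. The new operator is at least $(1-1/n)T_{P_n}$, so the new value of (6) is at least $(1-1/n)r_n(P_n)$.

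(b) If $S=\infty$, choose $K$ disjoint finite groups, each with $\sum c_k^{-2}\ge\mu$. Put one common sign on each group, independently across groups, and independent signs elsewhere. The series (1) converges in mean square. Step 1 applies to the submodel supported on the groups, for which (6) tends to $K\sigma_n^2$ as $\mu\to\infty$. With $\zeta=1/8$ we get $\mathcal R_n^*[\mathcal P]\ge(K/4-512)\sigma_n^2$ for every $K$.

(c) Let $a=(\kappa^q-1)^{1/q}$. With probability $1/n$ put $z_1=-z_2=\pm an^{1/q}$. Otherwise put $z_1=z_2=\pm b$, with $b$ chosen to give unit variance. The signs are symmetric, and the other regressors are independent signs. For large $n$ we have $0\le b\le1$, so Assumption 1 holds.

Consider $\theta=\pm t(1,-1,0,\dots)$ with $t^2=L^2/(c_1^2+c_2^2)$. With probability $n^{-1}(1-1/n)^n$ the rare case occurs at time $n+1$ only. The data then have the same law under both values of $\theta$, while $\xi(n+1)$ takes opposite values of modulus $2ta\,n^{1/q}$. The average of the two risks is therefore at least $4t^2a^2(1-1/n)^nn^{2/q-1}$.

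### 5.3. Proof of Theorem 3

Let $\nu_n$ be the minimizer in (6) for uncorrelated regressors, and put $d=\lfloor\nu_n^{-1/\alpha}\rfloor$. By (11) and (12),
$$d\asymp n^{1/(2\alpha+1)},\qquad r_n\asymp\bar r_n\asymp\nu_n^2\asymp\bar\nu^2\asymp\sigma_n^2d.$$
Thus the conditions of the theorem read $\eta_n^2d\to0$ and $\eta_n^2d\to\infty$. By (14), it suffices to study $\sup_{\mathcal P(\eta_n)}r_n(P)$, which lies between $r_n$ and $\bar r_n$.

**1.** Let $\eta_n^2d\to0$ and $P\in\mathcal P(\eta_n)$. Fix $a>0$ and put $l=\lceil ad\rceil$. Let $A$ be the compression of $T_P/\nu_n^2$ to the coordinates $k>l$. Interlacing of eigenvalues and $f\le1$ give $F_P(\nu_n)\le l+\operatorname{tr}f(A)$.

The diagonal entries $b_k=(\nu_nk^\alpha)^{-2}$ of $A$ satisfy $\sum_{k>l}b_k\le Ca^{1-2\alpha}d$. Its off-diagonal entries satisfy $A_{jk}^2\le\eta_n^2b_jb_k$. By (19),
$$r_n(P)\le r_n+\sigma_n^2\big(l+C\eta_n^2a^{2-4\alpha}d^2\big)\le r_n(1+Ca+o(1)),$$
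uniformly in $P$. Letting $a\to0$ proves sufficiency in (i).

**2.** Suppose that $\eta_n^2d\ge b$ along a subsequence, for some $b\in(0,1]$. Fix $a\in(0,1)$ so small that, with $\varrho=\sqrt{ab}/2$,
$$\beta:=\sqrt{1+\varrho}\,(1+2a)^{-\alpha}>1.$$
Let $M$ be the power of 4 in $(ad/4,ad]$. Apply Lemma 3 to two signs with correlation $\varrho$, and place the resulting vector on the indices $d+1,\dots,d+2M$. Let the other regressors be independent signs. All correlations are at most $\varrho/\sqrt M\le\sqrt{b/d}\le\eta_n$ in modulus.

By (25), this block supplies $M$ eigenvalues of size at least $(1+\varrho)(d+2M)^{-2\alpha}\ge\beta^2\nu_n^2$.

The function $L^2\nu^2+\sigma_n^2\sum_{k\le d}(1-\nu k^\alpha)_+^2$ coincides near $\nu_n$ with the criterion defining $r_n$. Its second term is convex, so the function is everywhere at least $r_n+L^2(\nu-\nu_n)^2$. Therefore
$$r_n(P)\ge r_n+\inf_{\nu>0}\Big\{L^2(\nu-\nu_n)^2+\sigma_n^2M\Big(1-\frac\nu{\beta\nu_n}\Big)_+^2\Big\}.$$
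If $\nu\ge(1+\beta)\nu_n/2$, the first term in braces is at least a fixed positive multiple of $r_n$. Otherwise the second term is. This proves necessity in (i).

**3.** Let $\eta_n^2d\to\infty$. Choose powers of 4, $M=M_n\to\infty$, with $\eta_n^{-2}\le M=o(d)$. Fix $J$ and repeat step 4 of Section 5.2, but leave the regressors with small loads independent. The design belongs to $\mathcal P(\eta_n)$.

Since $u_k=(2\bar\nu k^\alpha)^{-2}$, the load left unused in this way is at most
$$\sum_{k:\,u_k<1/J}u_k\le1+CJ^{1/(2\alpha)-1}d.$$
Add this quantity to $B$ in (26). Lemma 2 gives
$$\liminf_n r_n(P)/\bar r_n\ge1-J^{-1}-CJ^{1/(2\alpha)-1}.$$
Letting $J\to\infty$ proves (ii). ∎

### 5.4. Proof of Theorem 4

**1.** The groups of the design $P_n$ of Section 5.2 lie in a finite range of indices $(m_n,K_n]$. We have $m_n\to\infty$, because $L^2\bar\nu^2\le\bar r_n\to0$. By (17) we can choose $n_1<n_2<\cdots$ with
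$$K_{n_{i-1}}\le\min\big(m_{n_i},\ n_i\bar r_{n_i}/i\big).$$
Let $P$ agree with $P_{n_i}$ on $(m_{n_i},K_{n_i}]$, independently for different $i$, and have independent signs elsewhere. At $n=n_i$, Lemma 2 applies with $l=K_{n_{i-1}}$ and gives $r_n(P)\ge\bar r_n(1+o(1))$. Together with (12), (14) and (20), this proves (i).

**2.** For (ii), put $Y(\nu)=I^{-1}\nu^{1/\alpha}F_P(\nu)$. By (11) and (20), $Y$ is bounded on bounded intervals. For $\mu>0$,
$$\int_0^\infty\nu^{1/\alpha-1}f(\mu/\nu^2)\,d\nu=\alpha I\mu^{1/(2\alpha)},$$
and the integrand vanishes for $\nu^2\ge\mu$.

Let $0<\nu_0\le1$ and $\varphi(\mu)=\min\{\mu^{1/(2\alpha)},\ \nu_0^{1/\alpha-2}\mu\}$. This function is concave, since $\alpha>1/2$, and it equals $\mu^{1/(2\alpha)}$ for $\mu\ge\nu_0^2$. By (18),
$$\int_{\nu_0}^\infty Y(\nu)\frac{d\nu}\nu\le\alpha\sum_j\varphi(\mu_j)\le\alpha\sum_k\varphi(k^{-2\alpha})\le\ln\frac1{\nu_0}+C.\tag{27}$$
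The last step splits the sum at $k=\nu_0^{-1/\alpha}$.

Now let $\nu(x)=\{\sigma^2I/(2\alpha L^2x)\}^{\alpha/(2\alpha+1)}$. Insert $\nu(x)$ in (6), and use (12) and Theorem 1. Uniformly in $x\in[n,n+1]$,
$$\frac{\mathcal R[\hat y_*;P]}{r_n}\le\frac{1+2\alpha Y(\nu(x))}{2\alpha+1}+o(1).$$
A change of variables in (27) gives $\int_1^{K+1}Y(\nu(x))\,dx/x\le\ln(K+1)+C$ for large $K$. Integrate the preceding display against $dx/x$ over $[n,n+1]$ and sum over $n\le K$. Since $\int_n^{n+1}dx/x\sim1/n$, this proves (ii). ∎

### 5.5. Proof of Theorem 5

For both designs $\Sigma=E\phi\phi'\ge I_d/2$, and $E\|\hat\Gamma-\Sigma\|^2\le d^2/n\to0$. Hence there are events $\Omega_n$, of probability tending to one, on which uniformly in operator norm
$$\hat\Sigma-\Sigma=o(1),\qquad \|W\|\le2,\qquad W\Sigma W'=I_d+o(1),\qquad W\hat\Gamma W'=I_d+o(1).\tag{28}$$

**1.** Under the conditions of (i), regard $\theta=Le_1$ as a vector in $\mathbb R^d$. Given the training regressors, the coefficient vector in (15) has mean $\bar\theta=W\Lambda W\hat\Gamma\theta$. By Jensen's inequality, the excess error is at least $E\|\Sigma^{1/2}(\theta-\bar\theta)\|^2$. Since $W=\hat\Sigma^{-1/2}$,
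$$\theta-\bar\theta=W\big[(I_d-\Lambda)\hat\Sigma^{1/2}\theta+n^{-1}\Lambda W\theta\big].$$
Use (28) and the inequality $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\hat\Sigma-\Sigma\|^{1/2}$. On $\Omega_n$ we obtain
$$\|\Sigma^{1/2}(\theta-\bar\theta)\|=L\|(I_d-\Lambda)\Sigma^{1/2}e_1\|+o(1).$$

For $P_{\rm e}$ we have $\Sigma=\frac12(I_d+\mathbf 1\mathbf 1')$, and so
$$\Sigma^{1/2}=\frac1{\sqrt2}\Big(I_d+\frac{\sqrt{d+1}-1}d\,\mathbf 1\mathbf 1'\Big).$$
Every entry of $\Sigma^{1/2}e_1$ therefore has square at least $(1+o(1))/(2d)$. It follows that
$$\|(I_d-\Lambda)\Sigma^{1/2}e_1\|^2\ge\frac{1+o(1)}{2d}\sum_{k\le d}v_n^2k^{2s}\to\frac1{4s+2},$$
which proves (i).

**2.** For (ii), choose $j$ with $d<2^j\le2d$. Put $\theta_k=L2^{-j/2-\alpha(j+1)}$ for $2^j\le k<2^{j+1}$, and $\theta_k=0$ otherwise. Then $\theta\in\Theta$, and under $P_{\rm d}$
$$E\xi^2\ge\tfrac12\Big(\sum_k\theta_k\Big)^2\ge C^{-1}d^{1-2\alpha}.$$
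The variable $\xi(n+1)$ is centred and independent of $\hat y_W$, so the excess error equals $E\xi^2+E\hat y_W^2$. Keeping only the contribution of the errors $\epsilon(t)$ and using (28), we have for large $n$
$$E\hat y_W^2\ge\sigma_n^2E\operatorname{tr}\big(\Lambda W\hat\Gamma W'\Lambda W\Sigma W'\big)\ge(1+o(1))\,\sigma_n^2\operatorname{tr}\Lambda^2\ge C^{-1}d/n.$$
Finally, $d^{1-2\alpha}+d/n\ge n^{-(2\alpha-1)/(2\alpha)}$ for every $d\ge1$. ∎

## References

[1] A. Ayme, B. Loureiro, Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid, arXiv:2509.21174.

[2] E. Belitser, B. Levit, On minimax filtering over ellipsoids, Math. Methods Statist. 4 (1995) 259–273.

[3] P.O. Boykin, M. Sitharam, M. Tarifi, P. Wocjan, Real mutually unbiased bases, arXiv:quant-ph/0502024.

[4] P.J. Cameron, J.J. Seidel, Quadratic forms over GF(2), Indag. Math. 35 (1973) 1–8.

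[5] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007) 331–368.

[6] J. Forster, M.K. Warmuth, Relative expected instantaneous loss bounds, J. Comput. System Sci. 64 (2002) 76–102.

[7] R.D. Gill, B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995) 59–79.

[8] A. Goldenshluger, A. Tsybakov, Adaptive prediction and estimation in linear regression with infinitely many parameters, Ann. Statist. 29 (2001) 1601–1619.

[9] A. Goldenshluger, A. Tsybakov, Optimal prediction for linear regression with infinitely many parameters, J. Multivariate Anal. 84 (2003) 40–60.

[10] W. Lu, J. Ding, H. Zhang, Q. Lin, On the Pinsker bound of inner product kernel regression in large dimensions, arXiv:2409.00915.

[11] A. Meister, Asymptotic equivalence of functional linear regression and a white noise inverse problem, Ann. Statist. 39 (2011) 1471–1495.

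[12] J. Mourtada, L. Rosasco, An elementary analysis of ridge regression with random design, arXiv:2203.08564.

[13] R. Pathak, M.J. Wainwright, L. Xiao, Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints, arXiv:2303.12613.

[14] M.S. Pinsker, Optimal filtering of square integrable signals in Gaussian white noise, Problems Inform. Transmission 16 (1980) 120–133.

[15] P. Speckman, Spline smoothing and optimal rates of convergence in nonparametric regression models, Ann. Statist. 13 (1985) 970–983.

[16] P. Viswanath, V. Anantharam, Optimal sequences and sum capacity of synchronous CDMA systems, IEEE Trans. Inform. Theory 45 (1999) 1984–1991.
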